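# Self-Confirming Score Critics: Wrong Fixed Points of Score-Space Temporal Differences and a Convergent Bootstrap Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-space temporal-difference learning regresses a return score field on its own Bellman image, at noisy copies of draws from a bootstrap source. If the source is the field's own sampler, must a fixed point represent the return distribution? We prove that it need not, for reverse diffusion and for the probability flow. For every discount factor $\gamma$ close to one, we construct a finite-state process with returns in the unit disc that has an exact fixed point with Wasserstein error at least $\gamma$. The error persists for arbitrarily small terminal noise, and exact training that enters the faulty region never leaves it. We then replace the source by the law that minimizes the multi-level risk of the field. With this source, the same loss converges from every initial field, and its residual certifies the learned law without ground truth.

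## 1 Introduction

Haußmann and Kandemir (2026) represent a return distribution (Bellemare et al., 2017) by its smoothed scores at all noise levels. Their consistency loss ties this field to the field of the successor state. The resulting operator averages over Bellman branches with posterior weights, and a bootstrap source determines these weights.

Their residual certificate assumes that the source equals the true return law. An agent cannot check this. It can only make the source agree with its own sampler. We ask whether that agreement is enough.

There are reasons to expect so. The regression target is unbiased when the field is the score of the source. For each frozen source, the operator is a contraction (Lemma 1). The answer is nevertheless negative (Theorem 1). Wrong beliefs give wrong branch weights, and the resulting field steers the sampler back to the same beliefs. We call such a critic *self-confirming*, borrowing the term from Fudenberg and Levine (1993).

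The result also bears on flow critics. The default regression of Retimed Bellman Flows (Xu et al., 2026b) is the same operator in other coordinates. Its convergence theory covers fields that are the exact fields of some law, and Theorem 1 shows that this restriction cannot be dropped.

The loss can be kept if the source is changed. We project the field onto the set of laws in the multi-level risk. A Pythagorean inequality for this projection gives global convergence and a certificate that assumes nothing about the source's accuracy (Theorem 2, Corollary 1).

## 2 Background and Notation

**Returns.** We fix a policy and absorb the action into the state $x$, which ranges over a countable set $\mathcal X$. A branch $(r,x')\sim q(\cdot\mid x)$ consists of a reward in $\mathbb R^d$ and a successor. The return box $K$ has diameter $D$ and satisfies $r+\gamma K\subseteq K$. A *source* $\nu$ assigns a law on $K$ to each state. The Bellman operator is $\mathcal T\nu(x)=\operatorname{Law}(r+\gamma w)$ with $w\sim\nu(x')$, and $\eta$ is its fixed point.

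**Fields.** We index noise by its precision $s$ and write $\mu^s=\mu*\mathcal N(0,I/s)$. Let $m_\mu(y,s)$ be the posterior mean of a draw from $\mu$ given its noisy copy $y$. The score of $\mu^s$ is $s(m_\mu-y)$, so we may work with denoisers in place of scores. A *field* is a measurable map $f(y,s,x)\in K$. It is *regular* if it is Lipschitz in $sy$, uniformly in $(s,x)$.

**Score Bellman Image.** In these coordinates, the minimizer of the consistency loss with source $\nu$ and target field $f$ is

$$
(\mathcal S_\nu f)(y,s,x)=\frac{\mathbb E_q\big[h\cdot\big(r+\gamma f(\frac{y-r}{\gamma},\gamma^2s,x')\big)\big]}{\mathbb E_q[h]},
\qquad
h=\int e^{-s|y-r-\gamma w|^2/2}\,\nu(x')(dw).
\tag{1}
$$

One application of $\mathcal S_\nu$ is a *sweep*. The score Bellman equation reads $\mathcal S_\nu m_\nu=m_{\mathcal T\nu}$.

**Samplers.** Fix a terminal noise level $\sigma$ and put $S=\sigma^{-2}$. Both samplers solve

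$$
y_s=v_s+\omega_s,\qquad v_s=s^{-\theta}\int_0^s f(y_t,t,x)\,d(t^\theta).
\tag{2}
$$

Reverse diffusion has $\theta=1$ and $\omega_s=W_s/s$ for a Brownian motion $W$ (see Montanari, 2023). The probability flow has $\theta=1/2$ and $\omega_s=G/\sqrt s$ for one standard Gaussian $G$. We write $Q(f)(x)$ for the law of $\operatorname{proj}_K y_S$. Neither sampler has an initialization or discretization error.

**Lemma 1 (Frozen source).** *The operator $\mathcal S_\nu$ preserves regularity and is a $\gamma$-contraction in the supremum norm. Its fixed point $f_\nu$ is regular. For finite $\mathcal X$, the map $\nu\mapsto Q(f_\nu)$ is weakly continuous.*

All proofs are in Appendix A.

## 3 Self-Confirming Score Critics

**Theorem 1 (A wrong fixed point).** *Fix either sampler. For every $\gamma$ sufficiently close to one, there is a finite-state process with $d=2$, all rewards and returns in the unit disc, and a state $x_0$, such that the following hold for every sufficiently small $\sigma$.*

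*(i) Some regular field satisfies $f=\mathcal S_{Q(f)}f$ at every $(y,s,x)$, and yet*

$$
w_1\big(Q(f)(x_0),\eta(x_0)\big)\ge\gamma .
\tag{3}
$$

*(ii) There is a $k_0$ with the following property. Let $f_0=0$ and $f_{k+1}=\mathcal S_{\nu_k}f_k$. For $k<k_0$ take $\nu_k=Q(f_0)$, and afterwards take any mixture of $Q(f_0),Q(f_{k_0}),\dots,Q(f_k)$. Then (3) holds for every $f_k$ with $k\ge k_0$.*

In (i), the consistency residual vanishes at every state and noise level. The return at $x_0$ lies in a set of diameter one, so the error is almost its whole range. In (ii), refreshing the source at every sweep never repairs one warm-up with a frozen source.

**The Process.** Identify $\mathbb R^2$ with $\mathbb C$ and write $z=z_1+iz_2$. Put $\delta=1-\gamma$, $\kappa=10^{-4}$ and $\alpha=\kappa/40$. Let

$$
H=\big\{z:\ |z_2|\le\kappa\min\big(z_1,\tfrac32(1-z_1)\big)\big\}
$$

be the thin kite with vertices $0$, $1$ and $\frac35(1\pm i\kappa)$. Set $\lambda_*=3/5$ for reverse diffusion and $\lambda_*=1/5$ for the flow. For $z\in H$ define

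$$
g(z)=\lambda(z)\,z_1(1+i\alpha),\qquad
\lambda(z)=\begin{cases}\lambda_*,&|z_2|\le2\alpha z_1,\\ 3/5,&\text{otherwise.}\end{cases}
$$

The states are $0$ and the products of a $\lceil1/\delta\rceil$-th root of unity with a power $\gamma^j\in[\delta^4,1]$. For $z_1\ge\delta^3$, let $B_z$ be a point of $\gamma\mathcal X$ nearest to $g(z)-z$, so that

$$
|z+B_z-g(z)|\le5\delta z_1 .
\tag{4}
$$

For $z_1<\delta^3$, let $B_z=0$.

A state with $|x|<1$ pays nothing and moves to $x/\gamma$. A *unit state*, with $|x|=1$, has three kinds of branch. Here $z$ is uniform on $H$ and $p$ is small.

| Branch | Probability | Reward | Successor |
|---|---|---|---|
| wait | $1-p-p^2$ | $\delta x$ | $x$ |
| advance | $p$ | $xz$ | $xB_z/\gamma$ |
| stop | $p^2$ | $xz$ | $0$ |

**Why the Error Confirms Itself.** The true return from $x$ is close to $x$, because waiting dominates. Suppose the critic believes that every state is worth almost nothing. At $x_0=1$, it then explains a noisy return $y$ far from zero by a rare advance $z\approx y$.

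The successor's field is queried at a noise level that is high for its scale. There it still reports the true mean, which amounts to a partial repayment of the advance. The Bellman target is therefore $g(y)$, which is closer to zero than $y$. The sampler follows these targets to zero and reproduces the belief. The second coordinate lets it pass beside the point $\delta$, where the waiting branch is believed to end.

## 4 Convergence Analysis

For $s\le S$, put $\|f\|_{\mu,s}^2=\int_0^s\mathbb E_{\mu^t}|f(\cdot,t)|^2\,dt$. The continuous form of the multi-level risk is

$$
\mathcal E(f;\mu)=\|f-m_\mu\|_{\mu,S}^2 .
$$

Score matching minimizes it over $f$. We choose the source by minimizing it over $\mu$.

**Lemma 2 (Projected source).** *At each state, $\mathcal E(f;\cdot)$ has a unique minimizer $\Pi f$ among the laws on $K$. Every such law $\mu$ satisfies*

$$
\mathcal E(f;\mu)\ge\mathcal E(f;\Pi f)+2\operatorname{KL}\big(\mu^S\,\|\,(\Pi f)^S\big).
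\tag{5}
$$

The projection uses only the field, and $\Pi m_\mu=\mu$ even for atomic $\mu$. Below, $\beta=1$ is pure consistency training, and $\beta<1$ adds denoising score matching (DSM).

**Theorem 2 (Global convergence).** *Let $\beta\in[0,1]$, let $f_0,f_1,\dots$ be fields, and put $\nu_k=\Pi f_k$. Suppose that*

$$
\sup_{k,x}\big\|f_{k+1}-(1-\beta)m_{\mathcal T\nu_k}-\beta\,\mathcal S_{\nu_k}f_k\big\|_{\mathcal T\nu_k(x),S}\le\varepsilon .
$$

*Write $\Lambda=D/\sigma$ and $e_k=\sup_x\operatorname{TV}(\nu_k(x)^S,\eta(x)^S)$. For integers $k\ge L\ge1$, put $A=2L+2\Lambda^2/(1-\gamma^2)$.*

*(i) For every $\beta$,*

$$
e_k\le\sqrt L\,\Big[\Lambda e^{-(\lfloor k/L\rfloor-1)/(4A)}+5A\big(\gamma^L\Lambda+2L\varepsilon\big)\Big].
$$

*(ii) For $\beta<1$, also $e_k\le L\big[\beta^{k-L}\Lambda+\varepsilon/(1-\beta)\big]+\gamma^L\Lambda$.*

Exact sweeps therefore reach accuracy $\tau$ in a number of steps polynomial in $\Lambda$, $1/(1-\gamma)$ and $\log(1/\tau)$.

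**Corollary 1 (Residual certificate).** *For any field $f$, let $\nu=\Pi f$ and $\varepsilon=\sup_x\|f-\mathcal S_\nu f\|_{\mathcal T\nu(x),S}$. Then, for every $L\ge1$,*

$$
\sup_x\operatorname{TV}\big(\nu(x)^S,\eta(x)^S\big)\le5A\sqrt L\,\big(\gamma^L\Lambda+2L\varepsilon\big).
$$

*If $\varepsilon=0$, then $\nu=\eta$, and $f=m_\eta$ almost everywhere on $s\le S$.*

## 5 Related Work

**Bootstrapping at Re-Noised Draws.** The operator (1) and its non-expansiveness in the multi-level risk are taken from Haußmann and Kandemir (2026). Theorem 1 does not contradict their bounds. It shows that self-consistency cannot replace the hypothesis $\nu=\eta$ of their residual certificate.

Xu et al. (2026b) obtain the same regression for flows, with flow time $t$ given by $\sqrt s=t/(1-t)$. They prove a contraction that describes this regression on canonical fields, our $m_\nu$, and they identify a defect on other fields. We show that the defect can persist forever. Schramm and Boularias (2024) use re-noised draws for successor measures and prove that the true law is a fixed point.

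**Other Targets.** Farebrother et al. (2025) prove convergence from any initial field for successor measures. Their bootstrapped field is evaluated on the sampler's intermediate marginals, so their loss differs from the one studied here. Zheng et al. (2026) prove uniqueness for an operator on noisy return laws, and Li et al. (2026) avoid regressing on a successor field.

Xu et al. (2026a) exhibit degenerate solutions of the same-time loss of Value Flows, whose target is biased even with an exact teacher. Shen et al. (2026) characterize stationary points of stop-gradient regression under a fixed input law. The failure in Theorem 1 comes from the feedback of the field on that law.

**Projections.** Lemma 2 combines the mismatched-estimation identity of Verdú (2010) with a Pythagorean argument in the style of Csiszár (1975).

## 6 Limitations and Conclusion

The counterexample uses two reward dimensions, a discount factor near one and very rare transitions. It does not show that the failure is common. It concerns the consistency loss alone, whereas the algorithm of Haußmann and Kandemir also uses DSM and moment matching. We leave that combination and the case $d=1$ open.

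Theorem 2 assumes an exact projection, which is a convex problem over laws. We do not analyze its cost, and we do not claim that the rates are sharp.

A score critic can agree exactly with its Bellman image and with its own sampler and still be wrong. With the projected source, a small residual does imply an accurate smoothed return law.

# Supplementary Material

## A Proofs

### A.1 Frozen Sources

**Proof of Lemma 1.** The weights in (1) do not depend on $f$, which gives the contraction.

Put $\xi=sy$. After we remove a factor common to all branches, $\nabla_\xi\log h$ is a posterior mean and lies in $K$. The successor's argument is $\xi'=\gamma(\xi-sr)$. Differentiating (1) therefore turns a Lipschitz constant $L$ into at most $D^2+\gamma^2L$. Hence $f_\nu=\lim_k\mathcal S_\nu^k0$ has constant at most $L_*=D^2/(1-\gamma^2)$.

Let $\nu_j\to\nu$ weakly. Dominated convergence gives $\mathcal S_{\nu_j}^k0\to\mathcal S_\nu^k0$ pointwise for each $k$, so $f_{\nu_j}\to f_\nu$ pointwise. Drive the samplers by the same noise, and let $y$ be the path of $f_\nu$. By Grönwall's inequality, the terminal values of $s^\theta v_s$ differ by at most

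$$
e^{L_*S}\int_0^S|f_{\nu_j}-f_\nu|(y_t,t)\,d(t^\theta)\longrightarrow0 .\qquad\square
$$

### A.2 Notation and Tools for Theorem 1

Put $M=1000/\alpha$ and choose $U$ with $U/200-3\sqrt U-20>200M$. Let $n_0=10^{-3}$ and $n_1=n_0e^{-U/2}$. We then take, in this order, $\delta$ small, $N=\log(1/p)$ large, $\sigma$ small and $k_0$ large.

Constants $c,C$ may depend on $\delta$, but not on $N$ or $\sigma$. The term $o(1)$ tends to zero as $N\to\infty$, uniformly over the fields, sources and arguments considered. A dot denotes the Euclidean inner product, and

$$
n=n(s)=\sqrt{N/s}.
$$

**Lemma 3 (Geometry).** *For $z\in H$, the set $z+B_zH$ lies in $H$, and its points have first coordinate at least $(\lambda_*-0.01)z_1$. Moreover, $|B_z|\le0.81z_1$, and every nonzero vector of $B_zH$ is within angle $4\kappa$ of $-1$.*

**Proof.** Assume $B_z\ne0$ and write $\lambda=\lambda(z)$. The vector $g(z)-z$ has first coordinate $-(1-\lambda)z_1$ and second coordinate at most $(\kappa+\alpha)z_1$ in modulus. With (4), this gives every claim except containment.

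The vertices $z$ and $z+B_z$ lie in $H$. Up to errors $O((\kappa^2+\delta/\kappa)z_1)$, the other two vertices $w$ satisfy

$$
w_1=\big(\tfrac25+\tfrac35\lambda\big)z_1,\qquad
\frac{|w_2|}\kappa\le\frac{2|z_2|}{5\kappa}+\frac35\Big(1-\lambda+\frac\lambda{40}\Big)z_1 .
$$

For $\lambda=3/5$, these give $w_1=0.76z_1$ and $|w_2|/\kappa\le0.649z_1$. For $\lambda=1/5$, where $|z_2|\le\kappa z_1/20$, they give $0.52z_1$ and $0.503z_1$. In both cases $|z_2|/\kappa+\frac32z_1\le\frac32$ implies $|w_2|/\kappa+\frac32w_1\le1.39$. Both inequalities that define $H$ thus hold with slack. $\square$

Since also $\delta+\gamma H\subseteq H$, returns from $x$ lie in $xH$. Sweeps likewise preserve the property $f(\cdot,\cdot,x)\in xH$.

Call a source *good* if

$$
\nu(x)\{|w|>\delta^{1.4}|x|\}\le p^2\quad(x\ne0),
\tag{6}
$$

$$
\int e^{\operatorname{dist}(w,xH)^2/(4\sigma^2)}\,\nu(x)(dw)\le2\quad(\text{all }x).
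\tag{7}
$$

Call a field *trained* if it arises from a regular $xH$-valued field by at least $k_0$ sweeps with good sources, which may differ between sweeps. Each argument below unrolls a bounded number of sweeps, and $k_0$ exceeds their total.

**Proposition 1 (Invariance).** *If $f$ is trained, then $Q(f)$ is good.*

**Normalization.** At $x\ne0$, we replace $f$ by $x^{-1}f(xy,s/|x|^2,x)$ and divide source draws by $x$. The sampler keeps the form (2), with terminal precision $|x|^2S$. The deterministic transitions leave the normalized field unchanged. Every normalized field is therefore that of a unit state after some sweep.

**Projected Beliefs.** Lemmas 4–6 use only arguments with $s$ and $|sy|$ bounded independently of $\sigma$. On this range, $\exp(sa\cdot y-s|a|^2/2)$ is bounded below and Lipschitz in $a\in K$. By (7), for small $\sigma$, projecting each $\nu(x)$ onto $xH$ changes all branch likelihoods by at most a factor of two. The projection preserves (6).

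In those lemmas we may therefore estimate the weights from the following believed returns.

| Branch | Believed return | Value averaged in (1) |
|---|---|---|
| wait | $\delta+\gamma w$ | $\delta+\gamma f'\big(\frac{y-\delta}\gamma,\gamma^2s\big)$ |
| advance, $B_z\ne0$ | $z+B_zw$ | $z+B_zf'\big(\frac{y-z}{B_z},\lvert B_z\rvert^2s\big)$ |
| otherwise | $z$ | $z$ |

Here $f'$ is an earlier normalized field, $w\in H$, and $|w|\le\delta^{1.4}$ with probability at least $1-p^2$.

### A.3 The Trained Field

Let $\phi(y)=\max\{0,\sup_{a\in H\setminus\{0\}}y\cdot a/|a|\}$. This is the norm of the projection of $y$ onto the cone generated by $H$. Put $b_k=1-\gamma^k$. After $k$ waiting branches, the argument $(y,s)$ becomes $((y-b_k)/\gamma^k,\gamma^{2k}s)$. Let $F_k\in H$ be the posterior mean value there, conditional on not waiting.

**Lemma 4 (Unrolling).** *Suppose that $\delta s(|y|+2)\le N/8$. Up to $o(1)$, the value $f(y,s)$ is a convex combination of $1$ and the points $b_k+\gamma^kF_k$ with $\phi(y-b_k)>n$. In particular, $\phi(y)\le n$ implies $f(y,s)=1+o(1)$.*

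**Proof.** At depth $k$, measure likelihoods relative to that of the return $0$. Every point of $H$ has likelihood at most $e^{s\phi(y-b_k)^2/2}$. Waiting has believed return at most $2\delta$ in modulus with probability at least $1/2$. Its likelihood is thus at least $ce^{-2\delta s(|y|+2)}\ge cp^{1/4}$.

If $\phi(y-b_k)\le n$, the posterior probability of not waiting is consequently at most $Cp^{1-1/2-1/4}$. Unrolling (1) until $\gamma^k\le p$ gives

$$
f=1+\sum_k\pi_k\gamma^k(F_k-1)+O(p),
$$

where $\pi_k$ is the probability that waiting first ends at depth $k$. The depths just considered contribute at most $Cp^{1/4}/\delta=o(1)$. The last claim follows from $\phi(y-b_k)\le\phi(y)$. $\square$

**Lemma 5 (Branch posterior).** *Let $\delta^2\le n\le1$, $|y|\le\delta^{-1/2}n$ and $\hat y=\operatorname{proj}_Hy$. Conditional on not waiting, with posterior probability $1-o(1)$ the branch is an advance with $|z-\hat y|\le\kappa n$. If $|\hat y-\delta|\ge2n+\delta^{1.4}$, this also holds without conditioning.*

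**Proof.** Measure likelihoods relative to that of $\hat y$. A point $a\in H$ at distance $t$ from $\hat y$ has likelihood between $e^{-st|y|-st^2/2}$ and $e^{-st^2/2}$.

If $|z-\hat y|\le\delta n$ and $|w|\le\delta^{1.4}$, then $|z+B_zw-\hat y|\le3\delta^{0.9}n$. These advances have total weight at least $cp^{1+4\delta^{0.4}}$.

If $|z-\hat y|>\kappa n$ and $|w|\le\delta^{1.4}$, then $|z+B_zw-\hat y|\ge\kappa n/2$. Advances with such $z$ have total weight at most $Cp(p^{\kappa^2/8}+p^2)$. Stopping has weight at most $Cp^2$. Under the additional hypothesis, so does waiting. The claims follow once $4\delta^{0.4}<\kappa^2/8$. $\square$

Define the convex cones

$$
\mathcal C=\{|z_2-\alpha z_1|\le\alpha z_1/4\},\qquad
\mathcal C'=\{|z_2-\alpha z_1|\le\alpha z_1/2\}.
$$

**Lemma 6 (Drift toward zero).** *Suppose that $v\in H$, $|y-v|\le10n$, $n\ge\delta^2$ and*

$$
M\le v_1/n\le\delta^{-0.45},\qquad |v-\delta|\ge12n+\delta^{1.4}.
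$$

*Then $f(y,s)\in\mathcal C$. If $v\in\mathcal C'$, its first coordinate satisfies $|f_1/v_1-\lambda_*|\le0.005$.*

**Proof.** Both $|y-\hat y|$ and $|v-\hat y|$ are at most $10n$. By Lemma 5, we need only consider advances with $|z-\hat y|\le\kappa n$. They satisfy $|z-v|\le11n$ and $z_1\ge\delta^3$. We check Lemma 4 at $y'=(y-z)/B_z$ and $s'=|B_z|^2s$.

The vector $y-\hat y$ is an outward normal of $H$ at $\hat y\ne0$, so its first coordinate is at least $-\kappa|y-\hat y|$. Lemma 3 gives

$$
|B_z|\,\phi(y')\le5\kappa|y-\hat y|+\kappa n\le n,
$$

that is, $\phi(y')\le n(s')$. Also,

$$
\delta s'(|y'|+2)\le\delta N\big(11\delta^{-0.45}+2\delta^{-0.9}\big)\le N/8 .
$$

The value of the branch is therefore $z+B_z+o(1)$. By (4),

$$
f=\bar\lambda\,v_1(1+i\alpha)+e,\qquad \bar\lambda\in[\tfrac15,\tfrac35],\qquad |e|\le\alpha v_1/100 .
$$

This point lies in $\mathcal C$. If $v\in\mathcal C'$, all the $z$ considered have $|z_2|\le2\alpha z_1$, so $\bar\lambda=\lambda_*$. $\square$

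At higher precision we use the original sources, without projection.

**Lemma 7 (Freezing).** *Let $s\le S$, $n\le\delta^2$ and $\ell=\log(1/n)$. If $\operatorname{dist}(y,H)\le10n\ell$, then*

$$
|f(y,s)-y|\le30\,e^{2s\sigma^2/\delta}\,n\ell/\sqrt\delta .
$$

**Proof.** Unroll (1) from the unit state in the original coordinates. Draw each branch from its posterior, and set $y_{j+1}=(y_j-r_j)/\gamma$ and $s_j=\gamma^{2j}s$. Put $\psi_j=\frac{s_j}2\operatorname{dist}(y_j,x_jH)^2$. Deterministic transitions leave $\psi_j$ unchanged.

Consider a step from a unit state. For $a,b\ge0$,

$$
\frac t2(a-b)_+^2+\frac{b^2}{4\sigma^2}\ge\frac{ta^2/2}{1+2t\sigma^2}.
$$

With (7), this shows that every branch has $h\le2\exp\big(-\psi_{j+1}/(1+2s_j\sigma^2)\big)$.

For a lower bound, keep only stopping branches whose reward is within $1/s$ of the point of $x_jH$ nearest to $y_j$. By (7), $\nu(0)$ has mass at least $1/2$ within $3\sigma$ of zero. Apply $(a+b)^2\le(1+u)a^2+(1+1/u)b^2$ with $u=s_j\sigma^2+1/s$ and $b=1/s+3\sigma$. This gives

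$$
\mathbb E_qh\ge cp^2s^{-2}\exp\big(-(1+u)\psi_j-20\big).
$$

The posterior mean of $\log h$ is at least $\log\mathbb E_qh$, because relative entropy is nonnegative. Since $\log s=\log N+2\ell$, we obtain

$$
\mathbb E\psi_{j+1}\le(1+2s_j\sigma^2)\big[(1+u)\mathbb E\psi_j+7N\ell\big].
$$

Take $k=\lceil\ell/\delta\rceil\le s$. Then $\gamma^k\le n$ and

$$
\mathbb E\psi_k\le e^{1+3s\sigma^2/\delta}\big(\psi_0+14N\ell^2/\delta\big).
$$

The field at depth $k$ lies in $x_kH$, whose diameter is at most one. Hence $|f-y|\le\gamma^k+\sqrt{2\mathbb E\psi_k/s}$, which proves the claim. $\square$

### A.4 The Sampler

**Proof of Proposition 1.** In the original coordinates $v_S\in xH\subseteq K$. The output is thus within $|\omega_S|$ of $xH$, and (7) follows from $\mathbb Ee^{|G|^2/4}=2$.

For (6), use normalized coordinates, so that $v_s\in H$ and

$$
\frac{dv}{d\log s}=\theta(f-v).
\tag{8}
$$

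Let $t_0<t_1<t_2$ be the precisions at which $n$ equals $n_0$, $n_1$ and $\delta^2$. Then $\log(t_1/t_0)=U$. For small $\sigma$, every terminal precision $|x|^2S$ exceeds $t_2$. Put $\rho=v_1/n$.

*Noise.* Except with probability $5p^4$,

$$
s|\omega_s|^2\le50(N+\log\log s)\quad\text{for all }s\ge e .
$$

For the flow, this is a Gaussian tail bound. For diffusion, the coordinatewise maximal inequality bounds the failure probability on $[e^j,e^{j+1}]$ by $4e^{-25(N+\log j)/(2e)}\le4p^4j^{-4}$.

For diffusion we also require $\int_{t_0}^{t_1}s^{-1/2}\,dW_{s,1}\ge-3\sqrt{NU}$, which fails with probability at most $p^4$. We work on the remaining event, whose probability is at least $1-p^2$. On it, $|\omega_s|\le10n$ for $e\le s\le t_2$, and $|\omega_s|\le10n\log(1/n)$ afterwards.

*Leaving the apex.* We claim that on $[t_0,t_1]$,

$$
f_1\ge(\lambda_*-0.1)\,y_1^++n/100 .
\tag{9}
$$

Here $|y|\le1.01$, and Lemma 4 applies for small $\delta$. It suffices to bound each point of its convex combination, with $n/50$ in place of $n/100$. This is immediate for the point $1$. It is also immediate when $\gamma^k<0.4$, since then $b_k>0.6$.

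Consider a depth with $\gamma^k\ge0.4$ and $\phi(y-b_k)>n$. Let $\tilde y$ be the projection of $y$ onto $b_k+\gamma^kH$. We have $|\tilde y-b_k|\ge n$, since otherwise $\tilde y-b_k$ would be the projection onto the cone, of norm $\phi(y-b_k)$. Thus $\tilde y_1-b_k\ge0.99n$. Lemma 5 at depth $k$, followed by Lemma 3, gives

$$
(b_k+\gamma^kF_k)_1\ge(\lambda_*-0.02)\,\tilde y_1 .
$$

The edges of the kite have normals $(-\kappa,\pm1)$ and $(\frac32\kappa,\pm1)$. So either $\tilde y=1$ or $\tilde y_1\ge y_1-2\kappa|y_2|$. Since $|y_2|\le\kappa y_1+11n$, in both cases

$$
\tilde y_1\ge\max\{0.99n,\ 0.99y_1^+-22\kappa n\}.
$$

Use the first bound with coefficient $0.03$ and the second with coefficient $\lambda_*-0.05$. This proves (9).

For $\zeta=\sqrt s\,y_1$, equation (2) gives

$$
d\zeta=\sqrt s\,(f_1-y_1/2)\,d\log s+s^{-1/2}dW_{s,1}
\qquad\text{or}\qquad
d\zeta=\tfrac12\sqrt s\,f_1\,d\log s,
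$$

for diffusion and for the flow, respectively. By (9), both drifts are at least $\sqrt N/200$. As $\zeta(t_0)\ge-10\sqrt N$, we conclude that

$$
\rho(t_1)\ge U/200-3\sqrt U-20>200M .
$$

*Entering the cone.* Since $\rho\le\sqrt{s/N}$, there is a last time $t_*<t_1$ with $\rho=M$, and $t_*\ge M^2N$. On $[t_*,t_1]$ we have $n\ge n_1\ge\delta$ and $M\le\rho\le1/n_1$. Lemma 6 applies there, so $f\in\mathcal C$.

The vector $X=s^\theta v$ satisfies $dX=f\,d(s^\theta)$ and $X_1=\rho\sqrt N\,s^{\theta-1/2}$. Hence $X_1(t_1)>200X_1(t_*)$. At $t_1$,

$$
|X_2-\alpha X_1|\le41\alpha X_1(t_*)+\alpha X_1/4<\alpha X_1/2 .
$$

So $v(t_1)\in\mathcal C'$, and $v$ stays there as long as $f\in\mathcal C$.

*Passing the waiting branch.* If $v\in\mathcal C'$ and $\rho\ge M$, then

$$
|v-\delta|\ge\max\{500n,\ \alpha\delta/4\}>12n+\delta^{1.4}.
$$

While Lemma 6 applies, (8) and the choice of $\lambda_*$ give, for both samplers,

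$$
\frac{d\log\rho}{d\log s}=\theta\Big(\frac{f_1}{v_1}-1\Big)+\frac12\in[0.095,\,0.105].
$$

Up to $t_2$, this keeps $200M<\rho\le\delta^{-0.42}/n_1<\delta^{-0.45}$. These inequalities are strict, so by continuity Lemma 6 applies on all of $[t_1,t_2]$. In particular, $|v(t_2)|\le2\delta^{1.55}$.

*Freezing.* Apply Lemma 7 to (8). The displacement of $v$ over $t_2\le s\le\delta S$ is at most

$$
80e^2\delta^{-1/2}\int_0^{\delta^2}\log(1/n)\,dn=80e^2\delta^{3/2}\big(1+2\log(1/\delta)\big).
$$

The displacement over $\delta S\le s\le S$ and the terminal noise both tend to zero with $\sigma$. For small $\delta$ and then small $\sigma$, the terminal point satisfies $|y|\le\delta^{1.4}$. Projection onto $K$ does not increase its modulus, which proves (6). $\square$

**Proof of Theorem 1.** Take $x_0=1$, and let $\tau$ be the first time at which the process does not wait. The true return $Z$ lies in $b_\tau+\gamma^\tau H$, so $\mathbb E|Z-1|\le\mathbb E\gamma^\tau\le2p/\delta$. Testing against $\min(|w|,1)$ shows that every good source satisfies

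$$
w_1(\nu(1),\eta(1))\ge1-2p/\delta-\delta^{1.4}-p^2\ge\gamma .
$$

*(i)* The good sources form a convex, weakly compact set that contains the point mass at zero. For good $\nu$, the field $f_\nu=\mathcal S_\nu^{k_0}f_\nu$ is trained. By Proposition 1 and Lemma 1, $\nu\mapsto Q(f_\nu)$ maps this set continuously into itself. The Schauder–Tychonoff theorem gives a good $\nu=Q(f_\nu)$. Take $f=f_\nu$.

*(ii)* The source $Q(0)$ is a projected $\mathcal N(0,\sigma^2I)$ and is good for small $\sigma$. By induction and convexity, every $\nu_k$ is good and every $f_k$ with $k\ge k_0$ is trained. Proposition 1 concludes the proof. $\square$

### A.5 The Projected Source

We use two known facts. For laws on $K$, the identity of Verdú (2010) is

$$
\|m_\nu-m_\mu\|_{\mu,s}^2=2\operatorname{KL}(\mu^s\|\nu^s).
\tag{10}
$$

Next, let $P$ average over the successor state. Jensen's inequality in (1) and the substitution $t\mapsto\gamma^2t$ give the non-expansiveness bound of Haußmann and Kandemir (2026), state by state:

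$$
\|\mathcal S_\nu f-m_{\mathcal T\nu}\|_{\mathcal T\nu,s}^2\le P\|f-m_\nu\|_{\nu,\gamma^2s}^2 .
\tag{11}
$$

**Proof of Lemma 2.** Fix a law $\nu$ on $K$. With $Y_t\sim\mathcal N(z,I/t)$, define the bounded continuous function

$$
\Gamma(z)=\int_0^S\mathbb E\big[|f(Y_t,t)-z|^2-|m_\nu(Y_t,t)-z|^2\big]\,dt .
$$

Orthogonality of conditional expectation and (10) give, for every $\mu$,

$$
\mathcal E(f;\mu)=2\operatorname{KL}(\mu^S\|\nu^S)+\int\Gamma\,d\mu .
\tag{12}
$$

The risk is therefore convex and weakly lower semicontinuous, so it has a minimizer.

Take $\nu$ to be one, and put $\mu_t=(1-t)\nu+t\mu$. Then $\operatorname{KL}(\mu_t^S\|\nu^S)\le t^2\chi^2(\mu^S\|\nu^S)$, and the last divergence is finite because $K$ is bounded. Minimality as $t\downarrow0$ gives $\int\Gamma\,d\mu\ge\int\Gamma\,d\nu=\mathcal E(f;\nu)$. With (12), this is (5). Uniqueness follows because Gaussian convolution is injective. $\square$

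**Proof of Theorem 2.** Define, as functions of the state,

$$
a_k(s)=\|f_k-m_{\nu_k}\|_{\nu_k,s},\qquad
c_k=2\operatorname{KL}\big((\mathcal T\nu_{k-1})^S\|\nu_k^S\big),\qquad
\Sigma_k=\sum_{i<L}P^ic_{k-i}.
$$

Let $d_k=\sup_xa_k(S)$. We always have $a_k(s)\le D\sqrt s$.

*The defect bounds the Bellman errors.* By (5) and (11),

$$
a_k(S)^2+c_k\le\Big(\varepsilon+\beta\sqrt{Pa_{k-1}(S)^2}\Big)^2 .
\tag{13}
$$

Iterating with $(\varepsilon+\sqrt a)^2+b\le(\varepsilon+\sqrt{a+b})^2$ gives

$$
a_k(S)^2+\Sigma_k\le(d_{k-L}+L\varepsilon)^2 .
\tag{14}
$$

*The Bellman errors bound the defect.* Let $\mathsf h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance, so that $\operatorname{TV}\le\mathsf h\le\sqrt{\operatorname{KL}}$. For $|u|\le D$, the triangle inequality and data processing give

$$
\|u\|_{\nu,s}\le\|u\|_{\mu,s}+D\sqrt s\,\mathsf h(\mu^S,\nu^S).
$$

Apply this with $\mu=\mathcal T\nu_{k-1}$, and then use (10) and (11):

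$$
a_k(s)\le\varepsilon+(1+D\sqrt s)\sqrt{c_k}+\sqrt{Pa_{k-1}(\gamma^2s)^2}.
$$

Unroll $L$ times by Minkowski's inequality. Since $\sum_{i<L}(1+\gamma^i\Lambda)^2\le A$, the Cauchy–Schwarz inequality gives

$$
a_k(S)\le\gamma^L\Lambda+L\varepsilon+\sqrt{A\Sigma_k}.
\tag{15}
$$

*Contraction.* Together, (14) and (15) imply

$$
(1+1/A)\big(d_k-\gamma^L\Lambda-L\varepsilon\big)_+^2\le(d_{k-L}+L\varepsilon)^2 .
$$

As $(1+1/A)^{-1/2}\le1-1/(4A)$, for every $k\ge0$ we get

$$
d_k\le\Lambda e^{-\lfloor k/L\rfloor/(4A)}+4A\big(\gamma^L\Lambda+2L\varepsilon\big).
\tag{16}
$$

*The return law.* Put $\mathsf h_k(s)=\mathsf h(\nu_k^s,\eta^s)$, which is at most $D\sqrt s$ by (10). Joint convexity of $\mathsf h^2$, its invariance under invertible affine maps, and $\mathcal T\eta=\eta$ give

$$
\mathsf h_k(s)\le\sqrt{c_k}+\sqrt{P\mathsf h_{k-1}(\gamma^2s)^2}.
$$

Unrolling yields $e_k\le\sup_x\sqrt{L\Sigma_k}+\gamma^L\Lambda$. Part (i) follows from (14) and (16). For $\beta<1$, (13) gives $\sqrt{c_j}\le\beta^j\Lambda+\varepsilon/(1-\beta)$, which proves part (ii). $\square$

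**Proof of Corollary 1.** Apply Theorem 2(i) with $\beta=1$ to the constant sequence $f_k=f$, and let $k\to\infty$. If $\varepsilon=0$, then let $L\to\infty$. The bound gives $\nu=\eta$, and (16) gives $\mathcal E(f;\eta)=0$. $\square$
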